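\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf The critical edge law of random band matrices\\ in dimensions up to three}
\author{Claude}
\date{Autonomous unpublished manuscript}
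\maketitle

\begin{abstract}
We study random band matrices on the discrete torus of side $L$ in dimension $d\le3$, with real Gaussian, complex Gaussian or complex unimodular entries. The variance profile is a discretized density, bounded and almost everywhere continuous. It either decays fast enough (we then put $\alpha=2$) or has a power tail of index $\alpha\in(d/2,2)$. At the critical bandwidth $W\sim\mathrm{const}\cdot L^{1-d/(3\alpha)}$ we prove that the extreme eigenvalues, together with the spatial distribution of their eigenvectors, converge in law. The limit depends only on the symmetry class and on the local limit theorem of the underlying random walk. It is not the Airy process, and its eigenvector profiles are square integrable but, with positive probability, not flat. In the complex case the upper tail of the largest eigenvalue has exponent $(3-d/\alpha)/2$, so there are no exponential moments when $d>\alpha$.
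\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, identified with the integer points of $(-L/2,L/2]^d$, and set
\[
N=L^d,\qquad T=N^{1/3}.
\]
A probability $p$ on $\Lambda$ with $p(x)=p(-x)$ defines a circulant random walk. We write
\[
P(x,y)=p(y-x),\qquad p_n(x)=P^n(0,x),\qquad \hat p(k)=\sum_xp(x)e^{2\pi ik\cdot x/L}.
\]
The same probability defines a random matrix.

\begin{definition}[Random band matrices]\label{def-rbm}
The \emph{real} $(\beta=1)$ or \emph{complex} $(\beta=2)$ \emph{Gaussian} matrix with profile $P$ is the centered Gaussian symmetric or Hermitian matrix $H$ with
\begin{equation}\label{cov}
\E H_{xy}H_{zw}=P(x,y)\big(\delta_{xw}\delta_{yz}+1_{\beta=1}\delta_{xz}\delta_{yw}\big).
\end{equation}
When $p(0)=0$, the \emph{complex unimodular} matrix $(\beta=2)$ has entries $\sqrt{P(x,y)}$ times uniformly distributed phases, independent up to Hermitian symmetry.
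\end{definition}

The main example is the walk with bandwidth $W$ and symmetric density $f$ studied by Gu and Liu \cite{GL},
\begin{equation}\label{profile}
p(x)=\frac{1_{x\ne0}}{\Omega_W}f\Big(\frac xW\Big),\qquad \Omega_W=\sum_{0\ne x\in\Lambda}f\Big(\frac xW\Big).
\end{equation}
For even $L$ we average $p(x)$ and $p(-x)$ on the boundary of the box. The edge of the spectrum is governed by the walk at times of order $T$. The critical regime is the one in which the mixing time is of this order too.

Sodin \cite{Sod} found the threshold $W\asymp L^{5/6}$ in dimension one. He asked what happens at the threshold, and what happens in higher dimensions. For unimodular entries, a Gaussian density $f$, $d\le3$ and $W\asymp L^{1-d/6}$, Liu and Zou \cite{LZ24} proved that the mixed moments of traces of Chebyshev-type polynomials converge. They note in \cite[Remark 1.6]{LZ24} that these limits appear to determine the correlation functions only when $d\le2$. Convergence in law in dimension three was therefore left open. The local limit theorems of \cite{GL} were written to carry this analysis over to general and power-law densities. For rapidly decaying $f$, the lack of a heat kernel bound is recorded there as an obstacle.

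More recently Liu and Zou \cite{LZ25,LZ26} proposed the principle that the local limit theorem of the walk determines the edge statistics. In \cite{LZ26} they compare moments of degree $n$ under the condition $n^2\max_x\sum_{j\le n}p_j(x)=O(1)$, and obtain the critical statistics for $d=1$ and stable index $\alpha>1$. For critical band matrices their condition requires $d<\alpha$. As for eigenvectors, Yang and Yin \cite{YY} showed for a Gaussian block model with $d\le2$ that they are flat at the edge when $W\ge L^{1-d/6+\epsilon}$.

We prove the principle for circulant walks, as a statement about laws, in the range $d<2\alpha$, and we include the eigenvectors. The limits turn out to have heavy tails, so that no argument based on Laplace transforms could identify them in general.

{\bf Notation.} The letters $C,c$ denote positive constants independent of $L$. We write $a\asymp b$ if $cb\le a\le Cb$, for numbers and for quadratic forms. We put $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, $e_k(y)=e^{2\pi ik\cdot y}$ and $t_n=(n\vee1)/T$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_{\rm tr}$ are the operator and trace norms, and $\max$ is taken over the entries. A function on $\Lambda$ also denotes the corresponding diagonal matrix, and functions on $\mathbb T^d$ are evaluated at $x/L$. Finally, $U_n(\cos\phi)=\sin((n+1)\phi)/\sin\phi$.

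\subsection{Main results}

\begin{definition}[Admissible walks]\label{def-adm}
Let $d/2<\alpha\le2$ and $\nu=d/\alpha<2$. A sequence of circulant walks with $L\to\infty$ is \emph{admissible}, with index $\alpha$ and exponent $\psi:\mathbb Z^d\to[0,\infty]$, if
\begin{equation}\label{adm}
\max p\le C\frac{T^\nu}{N},\qquad -1+c\le\hat p(k)\le1-c\Big(\frac{|k|^\alpha}{T}\wedge1\Big)\quad(k\in\Lambda),
\end{equation}
and $T(1-\hat p(k))\to\psi(k)$ for each fixed $k\in\mathbb Z^d$.
\end{definition}

By Fourier inversion and dominated convergence, such walks obey the local limit theorem
\begin{equation}\label{llt}
Np_n(x)=\sum_{k\in\mathbb Z^d}e^{-t_n\psi(k)}e_k(x/L)+o(1),
\end{equation}
uniformly in $x$ and in $n\asymp T$. We write $\Theta(t)=\sum_ke^{-t\psi(k)}$ for the associated theta function.

The edge is located at
\begin{equation}\label{edge}
\fe=\begin{cases}2\sqrt{1+a},\quad a=1_{\beta=1}\sum_{1\le j\le T}\big(p_j(0)-N^{-1}\big),&\text{Gaussian entries},\\[2pt]
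2-\sum_xp(x)^2,&\text{unimodular entries}.\end{cases}
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$ and $\mathbf u_i$ orthonormal eigenvectors. Put
\[
\cM_L=\sum_{i}\sum_{x\in\Lambda}|\mathbf u_i(x)|^2\,\delta_{(N^{2/3}(\lambda_i-\fe),\,x/L)} .
\]

\begin{theorem}\label{main}
Let the walks be admissible with exponent $\psi$, and let $H$ be one of the three matrices in Definition \ref{def-rbm}. Then $\cM_L$ converges in law, in the vague topology of $(-\infty,\infty]\times\mathbb T^d$, to a random measure $\cM=\cM_{\beta,\psi}$ on $\mathbb R\times\mathbb T^d$ whose law depends only on $\beta$ and $\psi$. The first marginal of $\cM$ is a point process with infinitely many points $\xi_1\ge\xi_2\ge\cdots$. In particular, for every fixed $r$,
\[
N^{2/3}(\lambda_1-\fe,\dots,\lambda_r-\fe)\longrightarrow(\xi_1,\dots,\xi_r)\quad\text{in law}.
\]
\end{theorem}

\begin{proposition}\label{examples}
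Let $d\le3$, and let $f$ be a bounded, almost everywhere continuous, symmetric density. Suppose that $W/L\to0$ and $T(W/L)^\alpha\to\gamma\in(0,\infty]$. The walk \eqref{profile} is admissible with index $\alpha$ in the following two cases, with the stated values of $\psi(k)$ for $k\ne0$.
\begin{itemize}
\item[(I)] (Diffusive case) $\alpha=2$ and $f(x)\le C|x|^{-d-2-\epsilon}$ for some $\epsilon>0$. Then $\psi(k)=2\pi^2\gamma\int(k\cdot x)^2f(x)\,dx$.
\item[(II)] (Power-law case) $d/2<\alpha<2$ and $|x|^{d+\alpha}f(x)\to c_f\in(0,\infty)$ as $|x|\to\infty$. Then
\[
\psi(k)=\gamma c_f\int_{[-1/2,1/2]^d}\frac{1-\cos(2\pi k\cdot y)}{|y|^{d+\alpha}}\,dy .
\]
\end{itemize}
\end{proposition}

The critical regime is $\gamma<\infty$, that is, $W\sim\gamma^{1/\alpha}L^{1-d/(3\alpha)}$. There $\psi(k)\asymp|k|^\alpha$. To describe the limit, put
\[
v_\tau(\xi)=\frac{\sin(\tau\sqrt{-\xi})}{\tau\sqrt{-\xi}},
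\]
and let $\Psi$ be the density of a sum of four independent uniform variables on $[-1,1]$.

\begin{theorem}\label{prop}
Let $\psi$ be the exponent of an admissible sequence with index $\alpha$, and assume that $\psi(k)\asymp|k|^\alpha$.
\begin{itemize}
\item[(I)] (Upper tail) For $x\ge1$ we have $\mathbb P(\xi_1\ge x)\le C\exp(-cx^{(3-\nu)/2})$. If $\beta=2$, then also $\mathbb P(\xi_1\ge x)\ge c\exp(-Cx^{(3-\nu)/2})$.
\item[(II)] (Variance) For each fixed $k\in\mathbb Z^d$, as $\tau\to0$,
\[
\Var\cM(v_\tau^4\otimes e_k)=\Big(\frac2\beta+o(1)\Big)\int_0^4y\,\Psi(y)^2\,\Theta(\tau y)\,dy\asymp\tau^{-\nu}.
\]
The process $(\xi_i)$ is not the Airy$_\beta$ process.
\item[(III)] (Eigenvectors) Almost surely each measure $\cM(\{\xi_i\}\times\cdot)$ has a square integrable density on $\mathbb T^d$. With positive probability these densities are not all constant.
\end{itemize}
\end{theorem}

\begin{remark}
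(i) For $d=3$ and $\alpha=\beta=2$ the tail exponent is $3/4$, against $3/2$ for the Tracy--Widom law. Thus $\E e^{y\xi_1}=\infty$ for all $y>0$. For $d=1$, $\alpha=2$, the exponent $5/4$ already appears in the upper bound of \cite[Theorem 1.2]{Sod}.

(ii) The uniform distribution is admissible with $\psi=\infty$ off the origin. For $\gamma=\infty$ the limit is therefore that of the GOE or GUE, namely the Airy$_\beta$ process times Lebesgue measure.

(iii) In the power-law case the truncation of $f$ to the box survives in the limit. Hence \eqref{llt} differs from the $\alpha$-stable theta function stated in \cite{GL}, which corresponds to a periodized density. We use no result of \cite{GL}, and no off-diagonal heat kernel bound.

(iv) We do not treat random signs or other entry laws, the subcritical regime, or $d\ge2\alpha$. In the last case the integral in (II) diverges. The limit $\cM$ is constructed by approximation, and we give no closed formula for it.
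\end{remark}

Our method uses moments to bound the derivative of a law along a path of variance profiles. Gaussian interpolation expresses this derivative through two polynomials in $H$, so only their second moments are needed. This is in the spirit of Stein's method as used in \cite{Cha}. We estimate the second moments by the diagram technique of \cite{FS,Sod,LZ24,LZ25}; vertex splitting and the need for the edge shifts in \eqref{edge} come from \cite{LZ24}. We then build a short path which coarse-grains the walk scale by scale. It ends at a matrix with boundedly many blocks, where the method of \cite{Sos} applies. A different reduction to blocks was used for local laws in \cite{FYY}. Theorem \ref{main} is proved in Sections \ref{s2} and \ref{s3}, and the other two results in Section \ref{s4}.

\section{Proof of Theorem \ref{main}: Gaussian entries}\label{s2}

\subsection{Diagram expansion}

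In this subsection and the next, $P$ is any symmetric stochastic matrix on $\Lambda$, and $H$ is Gaussian with covariance \eqref{cov}. Let $w_1,w_2,\dots$ be real functions on $\Lambda$, all zero if $\beta=2$. Define Hermitian matrices $\cU_n$ by the formal series
\begin{equation}\label{gen}
\sum_{n\ge0}\cU_nu^n=\Big(1-uH+u^2+\sum_{j\ge1}u^{2j}\big(1_{\beta=1}\diag P^j-w_j\big)\Big)^{-1}.
\end{equation}
For a constant $a>-1$,
\begin{equation}\label{spectral}
w_j=1_{\beta=1}\diag P^j-a\delta_{j1}\quad\Longrightarrow\quad\cU_n=(1+a)^{n/2}U_n\Big(\frac H{2\sqrt{1+a}}\Big).
\end{equation}
In general $\cU_n$ is not a function of $H$. We shall need \eqref{spectral} only at the two ends of our path.

An \emph{observable of range $\tau$} is a random variable
\[
X=T^{-2}\sum_{1\le n\le\tau T}\chi_n\tr(g\,\cU_n),\qquad|\chi_n|\le1,\quad|g|\le1,
\]
with deterministic $\chi$ and $g$. Let $b_n$ be the function $\sum_{j=1}^nP^{n-j}w_j$. We assume that, for some $\sigma\in[0,2)$ and $C_*\ge1$,
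\begin{equation}\label{hyp}
N\max P^n\le q(n):=C_*(1+t_n^{-\sigma}),\qquad T^2\max|b_n|\le C_*(t_n^{-\sigma/2}+t_n)\qquad(n\ge1).
\end{equation}
For a product of $r$ observables of range $\tau$ this is needed only for $n\le r\tau T$.

\begin{lemma}\label{expansion}
There is a family of ribbon graphs with $r$ labelled oriented faces, called diagrams, with the following properties.
\begin{itemize}
\item[(a)] Each face contains exactly one root, which is a vertex of degree one. The other vertices of degree one are called tips, and there are none if $\beta=2$. No vertex has degree two, and no vertex of degree three carries a loop.
\item[(b)] For $n_1,\dots,n_r\ge1$ we have $\E\prod_i\tr(g_i\cU_{n_i})=\sum_\Gamma\sum_\ell\Val(\Gamma,\ell)$. The lengths satisfy $\ell_e\ge0$ on the edges that end at a root but not at a tip, and $\ell_e\ge1$ otherwise, and face $i$ has perimeter $n_i$. The value is
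\[
\Val(\Gamma,\ell)=\sum_x\prod_ig_i(x_{{\rm root}\,i})\prod_{e=\{v,v'\}}P^{\ell_e}(x_v,x_{v'})\prod_{e=\{v,{\rm tip}\}}b_{\ell_e}(x_v),
\]
where $v,v'$ are vertices other than tips and each $x_v$ runs over $\Lambda$.
\item[(c)] At most $C^{r+J+h}r!\,h!$ diagrams have $J$ tips and cycle rank $h$.
\end{itemize}
\end{lemma}

\begin{proof}
This extends \cite[Theorem 2.6]{LZ25}, and we give a direct proof. By \eqref{gen}, $\cU_n$ is the sum of all words of degree $n$ in the letters $H$ (degree $1$), $-1$ (degree $2$) and, if $\beta=1$, $-\diag P^j$ and $w_j$ (degree $2j$). Wick's formula pairs the letters $H$ of the $r$ words. A pair is \emph{reversed} or \emph{parallel} according as it uses the first or the second term of \eqref{cov}.

We single out two kinds of \emph{patterns} inside a word. The first is a reversed pair of consecutive letters. The second is a string of $2j$ consecutive letters $H$ in which the $i$-th and $(i+j)$-th form a parallel pair for every $i\le j$. After summation over the inner indices, they equal $1$ and $\diag P^j$ respectively. Distinct patterns are disjoint. Locate the first occurrence of a pattern or of a letter $-1$, $-\diag P^j$, and exchange pattern and letter. This is a sign-reversing involution. Only words in $H$ and the $w_j$, paired without patterns, survive.

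Represent each word by an oriented polygon whose sides are its letters $H$. At the corners attach, in order, an edge of length zero for $g_i$ and for each letter $w_j$. Their free ends are the roots and the tips. Glue the sides according to the pairing and erase the vertices of degree two, recording the lengths. The resulting ribbon graph, with its lengths and indices $j$, determines the words and the pairing.

A pattern of the first kind corresponds to a vertex of degree one which is neither a root nor a tip. A pattern of the second kind corresponds to a twisted loop whose ends are adjacent at their vertex. Neither feature depends on the lengths. The ends of a loop at a vertex of degree three are adjacent, so such a loop is not twisted. It would then bound a face without a root, which is impossible. This gives (a).

A tip $w_j$ at the end of an edge of length $i$ contributes $P^iw_j$ and adds $2(i+j)$ to the degree. Renaming $i+j$ the length of this edge and summing over $j$ gives (b).

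A diagram has at most $3h+2r+2J$ edges. Choose a spanning forest and cut the other $h$ edges. This leaves a plane forest of size $O(r+J+h)$. The diagram is recovered from it by naming the types of the leaves, labelling and orienting the roots, pairing the $2h$ cut ends and choosing $h$ twists. This gives (c).
\end{proof}

\begin{lemma}\label{bound}
Assume \eqref{hyp} and $|g_i|\le1$. If $\Gamma$ has $r$ faces, $J$ tips, cycle rank $h$ and $\omega$ components, then for $1\le\mu\le T$
\begin{equation}\label{dbound}
T^{-2r}\sum_\ell e^{-2\mu\sum_e\ell_e/T}|\Val(\Gamma,\ell)|\le C^{r+J+h}\mu^{-(3-\sigma)h-(2-\sigma/2)J-2r+3\omega},
\end{equation}
where the perimeters are unrestricted. One gains a factor $(\mu/T)^{1-\sigma/2}$ if $\Gamma$ has a vertex of degree above three, or if a given $\ell_e$ is required to be at most $2$.
\end{lemma}

\begin{proof}
Let $\cC$ be the complement of a spanning forest. Bound the kernels on $\cC$ by their maxima and sum over the forest from the leaves inwards. This gives
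\begin{equation}\label{forest}
|\Val(\Gamma,\ell)|\le N^{\omega-h}\prod_{e\in\cC}q(\ell_e)\prod_{\text{tip edges}}\max|b_{\ell_e}| .
\end{equation}

Replace each vertex of degree above three by a path of trivalent vertices, joined by new edges of length zero. We can do this without leaving any loop. Indeed, among four half-edges there are two disjoint pairs neither of which is a loop, and we put these at the two ends of the path. The new graph $\Gamma'$ has $E=3h+2r+2J-3\omega$ edges. It has no triple edge, because every component contains a vertex of degree one. Hence any $n\ge1$ vertices span at most $2n-2$ edges; for $n\ge3$ this follows from $\lfloor3n/2\rfloor\le2n-2$.

By the theorem of Nash-Williams \cite{NW}, a graph with this property is a union of two forests. Extend both to spanning forests. Their complements $\cC_1,\cC_2$ are disjoint, have $h$ edges each, and contain no tip edge.

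The edges of length zero contain no cycle. So the greedy algorithm, which takes the shortest edges first, yields a spanning forest of $\Gamma'$ containing all of them. Its complement $\cC$ is also the complement of a spanning forest of $\Gamma$. Since $q$ is nonincreasing, $\cC$ minimizes $\prod q(\ell_e)$ among complements of spanning forests of $\Gamma'$. Therefore
\begin{equation}\label{half}
\prod_{e\in\cC}q(\ell_e)\le\prod_{e\in\cC_1\cup\cC_2}q(\ell_e)^{1/2}.
\end{equation}

Insert this in \eqref{forest} and sum over all $\ell_e\ge0$ on $\Gamma'$. For $-1\le\varsigma<1$ we have
\[
T^{-1}\sum_{\ell\ge0}t_\ell^{-\varsigma}e^{-2\mu\ell/T}\le C_\varsigma\,\mu^{\varsigma-1}.
\]
Each edge carries an exponent $\varsigma\le\sigma/2<1$, and the exponents add up to at most $\sigma h+\sigma J/2$. The powers of $T$ cancel, since $T^{-2r}N^{\omega-h}T^{E-2J}=1$. This proves \eqref{dbound}. If one length is at most $2$, its sum is only $O(T^{\varsigma-1})$, which gives the last assertion.
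\end{proof}

Consider $r$ observables of range $\tau\ge1$. Then $2h\le2\sum\ell_e\le r\tau T$. Apply \eqref{dbound} with $\mu=\mu_0+h/(r\tau)$, where the constant $\mu_0$ is so large that the sum over $J$ converges geometrically. By Lemma \ref{expansion}(c), the sum of the absolute values of all terms in $\E X_1\cdots X_r$ is at most
\begin{equation}\label{moments}
e^{C\tau}\sum_{h\ge0}\Big(\frac{C\tau^{3-\sigma}}{(h+1)^{2-\sigma}}\Big)^h\le\exp\big(C\tau^{(3-\sigma)/(2-\sigma)}\big),\qquad C=C(r,\sigma,C_*).
\end{equation}
The sum stays bounded if its terms are multiplied by a fixed power of $\mu+J+h$.

\subsection{Interpolation of variance profiles}

From now on $F$ is a smooth bounded function of finitely many real variables, with bounded derivatives.

\begin{proposition}\label{interp}
Let $(P_\theta,w_\theta)$ be a $C^1$ family satisfying \eqref{hyp} uniformly, and put $\eta=(2-\sigma)/8$. Let $\mathbf X_\theta=(X_i)$ be observables of range $\tau$, with real $\chi$ and $g$ not depending on $\theta$. Suppose that at some $\theta$ the matrices $\Delta_n=\partial_\theta P_\theta^n$ satisfy, for $1\le n\le4\tau T$,
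\begin{equation}\label{speed}
\max_x\sum_y|\Delta_n(x,y)|+Nt_n^\sigma\max|\Delta_n|+T^2t_n^{\sigma/2}\max|\partial_\theta b_n|\le Dt_n^{-\eta}.
\end{equation}
Then $|\partial_\theta\E F(\mathbf X_\theta)|\le CD$. If moreover $D\ge1$, $\partial_\theta b_n=0$, and $\|\Delta_n\|_{\rm tr}\le\epsilon$ for $\epsilon T\le n\le4\tau T$, then
\[
|\partial_\theta\E F(\mathbf X_\theta)|\le CD\epsilon^{\eta/2}.
\]
The constant depends only on $F,\tau,\sigma,C_*$.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the covariance matrix of the real coordinates of $H$, and $\dot\Sigma=\partial_\theta\Sigma$. The Gaussian interpolation formula reads
\[
\partial_\theta\E F=\sum_i\E[Y_i\,\partial_iF]+\frac12\sum_{i,j}\E[Z_{ij}\,\partial_i\partial_jF],
\]
where
\[
Y_i=\partial_\theta X_i+\frac12\tr(\dot\Sigma\,\nabla^2X_i),\qquad Z_{ij}=\langle\nabla X_i,\dot\Sigma\,\nabla X_j\rangle,
\]
and $\partial_\theta X_i$ is taken at fixed $H$. It suffices to bound $\E Y_i^2$ and $\E Z_{ij}^2$.

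In the Wick expansion of $\E X_i^2$, use a parameter $\theta_1$ for the letters and pairs inside the first word, $\theta_2$ for those inside the second, and $\theta$ for the pairs joining the two. Then $\E Y_i^2$ is the derivative $\partial_{\theta_1}\partial_{\theta_2}$ of this expression at $\theta_1=\theta_2=\theta$. We obtain $\E Z_{ij}^2$ from $\E X_iX_jX_iX_j$ in the same way, using $\theta_1$ for the pairs joining words $1,2$, and $\theta_2$ for those joining words $3,4$.

A pattern lies inside one word, so the involution of Lemma \ref{expansion} still applies. All pairs along one edge of a diagram join the same words. Hence both second moments are sums over diagrams with two distinct marked edges $e,e'$, on which $P^\ell$ is replaced by $\Delta_\ell$, or $b_\ell$ by $\partial_\theta b_\ell$. There are at most $E^2$ markings. By \eqref{speed}, the bounds \eqref{forest} and \eqref{half} apply with an extra factor $CD^2t_{\ell_e}^{-\eta}t_{\ell_{e'}}^{-\eta}$. All exponents remain below one, and the summation leading to \eqref{moments} gives $CD^2$.

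Now assume the additional hypotheses. If $t_{\ell_e}<\epsilon$, multiply the previous bound by $(\epsilon/t_{\ell_e})^\eta\ge1$. Otherwise
\[
N^{-1}\sum_{x,y}|\Delta_{\ell_e}(x,y)|\le\epsilon,\qquad\sum_x|\Delta_{\ell_e}(x,x)|\le\epsilon .
\]
Fix a spanning forest of $\Gamma$, independent of the lengths, which contains $e$ unless $e$ is a loop. Summing over it towards $e$ gives \eqref{forest} for this forest, with an extra factor $C\epsilon Dt_{\ell_{e'}}^{-\eta}$. Take the geometric mean of this bound and the previous one, with weights $\eta$ and $1-\eta$.

In both cases we gain $\epsilon^\eta$. Every exponent is at most $\sigma/2+3\eta<1$, and their sum is at most $\sigma h+\sigma J/2+3\eta$. The second moments are therefore at most $CD^2\epsilon^\eta$.
\end{proof}

\subsection{Coarse-grained transition probabilities}

We return to an admissible walk $P$. Fix $\delta\in(0,1)$ with $\sigma:=(1+\delta)\nu<2$. For an integer $1\le m\le T$ put $s=m/T$, and let $K_m$ be the largest power of two not exceeding $s^{-(1+\delta)/\alpha}$. Then $K_m=o(L)$. Cut $\{0,\dots,L-1\}$ into the $K_m$ intervals on which $\lfloor K_mx/L\rfloor$ is constant. Let $\Pi_m$ be the projection which averages over the resulting boxes of $\Lambda$. These partitions are nested, and $N\max\Pi_m\le Cs^{-\sigma}$.

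Regard functions of $k$ as Fourier multipliers. The Poincar\'e inequality on the boxes, applied to the modes $|k|\le K_m$, gives $I-\Pi_m\le C(|k|^2K_m^{-2}\wedge1)$. Together with \eqref{adm} this yields
\begin{equation}\label{poincare}
I-\Pi_m\le C(s^{1+\delta}|k|^\alpha\wedge1),\qquad I-P^m\ge c(s|k|^\alpha\wedge1).
\end{equation}

Define
\[
R_1=P,\qquad R_m=\Big(1-\frac1m\Big)\Pi_m+\frac1m\Pi_mP^m\Pi_m\quad(m\ge2).
\]
For $m<m'\le2m\wedge T$ put
\[
A_0=R_m,\qquad A_1=\Big(1-\frac1{m'}\Big)\Pi_m+\frac1{m'}\Pi_{m'}P^{m'}\Pi_{m'},\qquad A_\theta=(1-\theta)A_0+\theta A_1 .
\]

\begin{lemma}\label{coarse}
There is $c\in(0,1)$ such that, for any fixed $\tau,\kappa>0$, the following bounds hold uniformly in $m$, $m'$, $\theta\in[0,1]$ and $1\le n\le\tau T$. With $\Delta_n=\partial_\theta A_\theta^n$,
\begin{gather}
N\max A_\theta^n\le Ct_n^{-\sigma},\label{c1}\\
\|A_\theta^n-P^n\|+\|\Delta_n\|\le Cs^c/t_n,\label{c2}\\
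\max_x\sum_y|\Delta_n(x,y)|+Nt_n^\sigma\max|\Delta_n|\le Cs^{-\kappa}.\label{c3}
\end{gather}
Also $N\max P^n\le C(1+t_n^{-\nu})$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Write $A=A_\theta$. For a projection $\Pi$ and a symmetric contraction $B$,
\[
I-\Pi B\Pi=(I-\Pi)+\Pi(I-B)\Pi\asymp(I-\Pi)+(I-B).
\]
Since $P\ge-1+c$, we have $I-P^{m'}\asymp I-P^m$. By \eqref{poincare}, $I-\Pi_m\le I-\Pi_{m'}\le C(I-P^m)$. Hence
\begin{equation}\label{forms}
I-A\asymp(I-\Pi_m)+m^{-1}(I-P^m),\qquad A\ge-1+c,\qquad N\max A\le Cs^{-\sigma}.
\end{equation}

\emph{Step 1: proof of \eqref{c1}.} We follow Nash \cite{Nash}. The number $y_n=NA^{2n}(x,x)$ is the sum of the squared moduli of the Fourier coefficients of the probability $A^n(x,\cdot)$. Split this sum at $|k|^\alpha=\lambda\in[1,1/s]$. By \eqref{poincare} and \eqref{forms}, $T(I-A^2)\ge c(|k|^\alpha\wedge s^{-1})$, so
\[
y_n\le C_0\lambda^\sigma+C\lambda^{-1}T(y_n-y_{n+1}).
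\]
Enlarge $C_0$ so that $y_1\le2C_0s^{-\sigma}$. As long as $y_n\ge2C_0$ we may take $\lambda^\sigma=y_n/(2C_0)$, and we get $y_{n+1}^{-1/\sigma}-y_n^{-1/\sigma}\ge c/T$. Thus $y_n\le C(1+t_n^{-\sigma})$. This proves \eqref{c1}, since $\max A^n$ is nonincreasing and is attained on the diagonal for even $n$. The same argument applies to $P$, with $s=1/T$ and with $\nu$ in place of $\sigma$.

\emph{Step 2: resolvents.} Put $G_A=(I+T(I-A))^{-1}$ and $\cE_A(g)=T\langle g,(I-A)g\rangle$. We claim that
\begin{equation}\label{res}
\|G_A-G_P\|\le\epsilon:=C(s^{\delta/2}+s^{1/6}).
\end{equation}
For a real unit vector $f$,
\[
\langle f,G_Af\rangle=\max_g\big(2\langle f,g\rangle-\|g\|^2-\cE_A(g)\big),
\]
and the maximizer $g=G_Af$ has $\|g\|^2+\cE_A(g)\le1$.

First let $g=G_Pf$ and $g'=\Pi_{m'}g$. By \eqref{adm} and \eqref{poincare}, $\|g-g'\|^2\le C(s^{1+\delta}+T^{-2})\le Cs^{1+\delta}$. The number $\cE_A(g')$ is a convex combination of $(T/j)\langle g',(I-P^j)g'\rangle$ with $j\in\{m,m'\}$, and $I-P^j\le j(I-P)$. Hence $\cE_A(g')^{1/2}\le\cE_P(g)^{1/2}+Cs^{\delta/2}$. Using $g'$ as a trial vector gives $G_A\ge G_P-Cs^{\delta/2}$.

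Next let $g=G_Af$, and let $\mathsf E$ be the spectral projection of $T(I-P)$ on $[0,s^{-1/3}]$. By \eqref{forms}, $\langle g,(I-P^m)g\rangle\le Cs$. Therefore
\[
\|g-\Pi_mg\|^2\le\|g-\Pi_{m'}g\|^2\le Cs,\qquad\|g-\mathsf Eg\|^2\le Cs^{1/3}.
\]
Now $\cE_A(g)$ is at least a convex combination of $(T/j)\langle\Pi_jg,(I-P^j)\Pi_jg\rangle$ with $j\in\{m,m'\}$, where $\Pi_1$ is replaced by $I$. On the range of $\mathsf E$ we have $(T/j)(I-P^j)\ge T(I-P)-s^{1/3}$. So each of these terms is at least
\[
\cE_P(\mathsf E\Pi_jg)-s^{1/3}\ge\cE_P(\mathsf Eg)-Cs^{1/6}.
\]
Using $\mathsf Eg$ as a trial vector gives $G_P\ge G_A-Cs^{1/6}$. This proves \eqref{res}.

\emph{Step 3: powers.} The resolvent identity gives
\[
G_A(A^n-P^n)G_P=T^{-1}\sum_{j=0}^{n-1}A^j(G_A-G_P)P^{n-1-j}.
\]
Let $\mathsf E_A,\mathsf E_P$ be the spectral projections of $G_A^{-1},G_P^{-1}$ on $[0,\lambda]$. Then $\|\mathsf E_A(A^n-P^n)\mathsf E_P\|\le C\lambda^2\epsilon$. For $B,B'\in\{A,P\}$ we also have
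\[
\|(I-\mathsf E_{B'})B^n\|\le\|(I-\mathsf E_{B'})G_B\|\,\|G_B^{-1}B^n\|\le C(\lambda^{-1}+\epsilon)/t_n .
\]
Taking $\lambda=\epsilon^{-1/3}$ proves the bound on $A^n-P^n$ in \eqref{c2}.

\emph{Step 4: derivatives.} Let $f$ be a complex unit vector and $y=\langle f,(I-A_\theta)f\rangle\in[0,2-c]$. By \eqref{forms}, for complex $z$ with $|z|$ below a small constant,
\[
|\langle f,A_{\theta+z}f\rangle|\le|1-y|+C|z|y\le1 .
\]
A matrix of numerical radius at most one has all powers of norm at most two, by Berger's inequality \cite{Pea}. So on a fixed complex neighbourhood of $[0,1]$ we have $\|A_\theta^n\|\le2$. There the rows of $A_\theta$ have squared Euclidean norm at most $Cs^{-\sigma}/N$, whence $N\max|A_\theta^n|\le Cs^{-\sigma}$.

Suppose that a holomorphic function on this neighbourhood is bounded by $B_1$, and by $B_0$ on $[0,1]$. By the two-constants theorem and Cauchy's estimate, its derivative on $[0,1]$ is at most $C_\varkappa B_0^{1-\varkappa}B_1^\varkappa$, for each $\varkappa\in(0,1)$. Apply this with small $\varkappa$ to $Nt_n^\sigma A_\theta^n(x,y)$ and to $(A_\theta^nf)(x)$, where $|f|\le1$. This gives \eqref{c3}. Apply it with $\varkappa=1/2$ to $\langle f,(A_\theta^n-P^n)g\rangle$, for unit vectors $f,g$. This completes \eqref{c2}, with a smaller $c$.
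\end{proof}

For $n\ge4$, split each $n$-th power into two factors of degree at least $n/3$. By \eqref{c1} each factor has trace norm at most $Ct_n^{-\sigma}$. So \eqref{c2} gives
\begin{equation}\label{trace}
\|\Delta_n\|_{\rm tr}\le Cs^ct_n^{-3},\qquad|\tr R_m^n-\tr P^n|\le Ct_n^{-\sigma}\big(1\wedge(s^c/t_n)\big).
\end{equation}
For $n<4$ the second bound follows from \eqref{c1} alone.

\subsection{Comparison with finitely many blocks}

Fix $s_0\in(0,1/2]$ and put $m_*=\lfloor s_0T\rfloor$, $R=R_{m_*}$. For large $L$ the number $K=K_{m_*}$ does not depend on $L$. Let $S_L$ be the matrix of probabilities that the walk, started uniformly in one box, lies in another after $m_*$ steps. The displacement divided by $L$ converges weakly to the law on $\mathbb T^d$ with Fourier coefficients $e^{-s_0\psi(k)}$. Hence $S_L$ converges to a translation invariant matrix $S$ on $(\mathbb Z/K\mathbb Z)^d$ determined by $\psi$. On functions that are constant on boxes, $R$ acts as $I+(S_L-I)/m_*$. Writing $[x]$ for the box of $x$, we obtain
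\begin{equation}\label{blockllt}
NR^n(x,y)=K^de^{t_n(S-I)/s_0}([x],[y])+o(1),
\end{equation}
uniformly in $x,y$ and $1\le n\le\tau T$. In particular $NR^n(x,x)=\tr R^n+o(1)$.

Let $H'$ be Gaussian with profile $R$, and put
\[
a'=1_{\beta=1}N^{-1}\sum_{1\le j\le T}(\tr R^j-1),\qquad\tilde H=\frac{H}{\sqrt{1+a}}=\frac{2H}{\fe},\qquad\tilde H'=\frac{H'}{\sqrt{1+a'}}.
\]
By Lemma \ref{coarse}, $|a|+|a'|\le CT^{\sigma/2-2}=o(1/T)$. Since $\fe\to2$, we may define $\cM_L$ using the points $T^2(\tilde\lambda_i-2)$, where $\tilde\lambda_i$ are the eigenvalues of $\tilde H$. Define $\cM_L'$ from $\tilde H'$ in the same way.

Call a sequence of real polynomials $Q(\lambda)=\sum_nQ_nU_n(\lambda/2)$ \emph{good} if $\deg Q=O(T)$ and
\[
|Q(2\cos\phi)|\le C(1+T|\sin\phi|)^{-4}.
\]
Since
\begin{equation}\label{coef}
Q_n=\frac2\pi\int_0^\pi Q(2\cos\phi)\sin((n+1)\phi)\sin\phi\,d\phi,
\end{equation}
a good polynomial has $|Q_0|\le CT^{-3}$ and $|Q_n|\le CT^{-2}$. The basic example is $V_\tau^4$, where
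\[
V_\tau(\lambda)=\frac{U_n(\lambda/2)}{n+1},\qquad n=2\lfloor\tau T/2\rfloor .
\]

\begin{proposition}\label{compare}
Let $Q^i$ be finitely many good polynomials and $g_i$ real functions bounded by one. Then
\[
\limsup_{L\to\infty}\Big|\E F\big((\tr g_iQ^i(\tilde H))_i\big)-\E F\big((\tr g_iQ^i(\tilde H'))_i\big)\Big|\le Cs_0^c .
\]
Every moment of these traces has upper limit at most a constant. The constants do not depend on $s_0$.
\end{proposition}

\begin{proof}
Put $w_j=1_{\beta=1}p_j(0)-a\delta_{j1}$. These functions are constant, so $b_n=\sum_{j\le n}w_j$ for \emph{every} stochastic matrix. For $\beta=1$,
\[
T^2b_n=\frac{\lfloor T\rfloor}T+\frac1T\Big(\sum_{j\le n}-\sum_{j\le T}\Big)\tr P^j .
\]
As $\nu-1<\nu/2$, the pair $(P,w)$ satisfies \eqref{hyp} with exponent $\nu$, and hence with exponent $\sigma$.

By \eqref{spectral}, $\tr gQ(\tilde H)-Q_0\sum_xg(x)$ is a bounded multiple of an observable for $(P,w)$. Replacing the factors $(1+a)^{-n/2}$ in its coefficients by $1$ changes it by $o(1)$ in $L^2$, by \eqref{moments}. The same will hold for $\tilde H'$. We keep these coefficients fixed, and move from $R_1=P$ to $R$ through the scales $m\mapsto m'=2m\wedge m_*$ without changing $w$. Each step has two parts.

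First go from $R_m=A_0$ to $A_1$ along $A_\theta$. By Lemma \ref{coarse} and \eqref{trace}, the second part of Proposition \ref{interp} applies with $D=Cs^{-\kappa}$ and $\epsilon=Cs^{c/4}$. For small $\kappa$, the change of $\E F$ is at most a constant times a positive power of $s$.

Then go from $A_1$ to $R_{m'}$ along the stochastic matrices $R_{m'}+\theta(\Pi_m-\Pi_{m'})$, $0\le\theta\le1-1/m'$. Their powers are $R_{m'}^n+\theta^n(\Pi_m-\Pi_{m'})$, and $\theta^{(n-1)/2}s^{-\sigma}\le Ct_n^{-\sigma}$. So \eqref{hyp} holds, and \eqref{speed} holds with
\[
D=C\sup_nt_n^\eta\,n\,\theta^{(n-1)/2}\le CT^{-\eta}(1-\theta)^{-1-\eta}.
\]
The integral of $D$ over $\theta$ is at most $Cs^\eta$. The scales $s$ are dyadic, so the total change of $\E F$ is at most $Cs_0^c$. This finishes the case $\beta=2$.

For $\beta=1$, keep $R$ fixed and move $w_j$ linearly to $w_j'=\diag R^j-a'\delta_{j1}$, where \eqref{spectral} applies again. By \eqref{blockllt} and \eqref{trace},
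\[
T^2|b_n'-b_n|\le\frac1T\Big|\Big(\sum_{j\le n}-\sum_{j\le T}\Big)(\tr R^j-\tr P^j)\Big|+o(1)\le Cs_0^{c\eta}t_n^{-\sigma/2-\eta}+o(1).
\]
The middle expression is also at most $Ct_n^{-\sigma/2}$ for large $L$. So \eqref{hyp} persists with a constant independent of $s_0$, and Proposition \ref{interp} applies with $D=Cs_0^{c\eta}+o(1)$. The moment bounds follow from \eqref{moments}.
\end{proof}

\begin{lemma}\label{blocks}
For fixed $s_0$, the measure $\cM_L'$ converges in law. The limit depends only on $\beta,\psi,s_0,\alpha,\delta$.
\end{lemma}

\begin{proof}
Use \eqref{spectral} for $R$ with the constant zero, so that $\cU_n=U_n(H'/2)$. Then \eqref{hyp} holds with exponent zero and a constant depending on $s_0$. For even $l=yT^2$,
\[
\Big(\frac{2+\lambda}4\Big)^l=\sum_{n=0}^lc_{l,n}U_n(\lambda/2),\qquad c_{l,n}=4^{-l}\,\frac{n+1}{l+1}\binom{2l+2}{l-n}.
\]
By Stirling's formula, $Nc_{l,0}$ converges and is at most $Cy^{-3/2}$. Also $T^2c_{l,n}$ converges locally uniformly to a continuous function of $(y,t_n)$, and for $n\ge1$
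\[
T^2c_{l,n}\le Cy^{-1}e^{-t_n^2/(8y)}\le Cy^{-1}e^{2y\mu^2}e^{-\mu t_n}.
\]

Expand $\E\prod_{i\le r}\tr\big(g_i((2+H')/4)^{l_i}\big)$, where $l_i/T^2\to y_i>0$. A factor with $n_i=0$ is deterministic. For the others apply \eqref{dbound} with $\mu^2=(\mu_0^2+h)\wedge T^2$. Since $h\le\sum l_i$, we have $h!\le(C\mu^2)^h$. Every component contains a root, and also a cycle or a tip. So the diagrams with given $h$ and $J$ contribute at most
\[
e^{C\mu_0^2}\,r!\,C^{r+J+h}\mu_0^{-(h+J-r)_+}\prod_iy_i^{-1}
\]
when all $n_i\ge1$, with $C$ depending only on $s_0$ and on an upper bound for $\sum y_i$. This is summable for large $\mu_0$.

A diagram with a vertex of degree above three contributes $o(1)$. Any other diagram gives a convergent Riemann sum, by \eqref{blockllt}. Hence all these mixed moments converge. If $y_1=\dots=y_r=1/r$, the limit is at most $(Cr^2)^r$, the factors with $n_i=0$ included.

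Let $\mathcal N_L$ be defined like $\cM_L'$, with the points $\zeta_i=T^2\log|(2+\lambda_i')/4|$, where $\lambda'_i$ are the eigenvalues of $H'$. The traces above are $\mathcal N_L(e^{y\zeta}\otimes g)$, so $\mathcal N_L$ is tight. Let $\mathcal N$ be a subsequential limit. The bounds for $y/2$, for $2y$ and for higher moments allow passage to the limit. Thus the Laplace transforms of the moment measures of $\mathcal N$, and hence these measures, do not depend on the subsequence.

For continuous $\varphi\ge0$ with compact support, $\varphi\le Ce^{\zeta/r}$ uniformly in $r$, so $\E\mathcal N(\varphi)^r\le(Cr^2)^r$. By Carleman's criterion on the half-line, the law of $\mathcal N(\varphi)$ is determined by its moments. These laws determine the law of $\mathcal N$.

Finally, $\|H'\|\le3$ with probability tending to one, since $\tr V_1^4(\tilde H')$ is tight. On this event $T^2(\tilde\lambda_i'-2)=4\zeta_i-T^2a'+o(1)$, locally uniformly. The number $T^2a'$ converges by \eqref{blockllt}.
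\end{proof}

\subsection{Proof of Theorem \ref{main} for Gaussian entries}\label{finish}

\begin{proof}
The bound $\E\tr V_\tau^4(\tilde H)\le C_\tau$ shows that $\cM_L$ is tight and that no mass escapes to $+\infty$. Fix finitely many $\varphi_i\in C_c(\mathbb R)$ and real $g_i\in C(\mathbb T^d)$. Choose $\tau$ so small that $v_\tau>1/2$ on the supports of the $\varphi_i$. The set $\{v_\tau>1/2\}$ is a half-line on which $v_\tau$ increases. So $\varphi_i=\tilde\varphi_i\circ v_\tau$, where $\tilde\varphi_i$ is continuous and vanishes on $(-\infty,1/2]$.

Given $B,\epsilon>0$, choose polynomials $\varpi_i$ within $\epsilon$ of $\tilde\varphi_i(y)/y^4$ on $|y|\le B^{1/4}$. The polynomials
\begin{equation}\label{testpoly}
Q^i(\lambda)=\tfrac14(2+\lambda)\,V_\tau(\lambda)^4\,\varpi_i(V_\tau(\lambda))
\end{equation}
are good. On the event $\tr V_\tau^4\le B$, all eigenvalues satisfy $|\lambda|\le2+C_BT^{-2}$. On this interval $V_\tau(\lambda)-v_\tau(T^2(|\lambda|-2))\to0$ uniformly. Treating $V_\tau<1/4$ and $V_\tau\ge1/4$ separately, we get
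\[
|\varphi_i(T^2(\lambda-2))-Q^i(\lambda)|\le(\epsilon+o(1))V_\tau(\lambda)^4 .
\]
This applies to both $\tilde H$ and $\tilde H'$. By Proposition \ref{compare},
\[
\limsup_L\Big|\E F\big((\cM_L(\varphi_i\otimes g_i))_i\big)-\E F\big((\cM_L'(\varphi_i\otimes g_i))_i\big)\Big|\le\frac CB+C\epsilon B+C_{B,\epsilon}s_0^c .
\]

Let $s_0\to0$, then $\epsilon\to0$, then $B\to\infty$. By Lemma \ref{blocks}, $\cM_L$ converges in law, and its limit is the limit as $s_0\to0$ of the laws in that lemma. Two admissible sequences with the same $\psi$ are both admissible with the smaller of their indices. Hence the limit depends only on $\beta$ and $\psi$.

It remains to show that there are infinitely many points. Put $Q^{(\tau)}=(2+\lambda)V_\tau^4/4$. We claim that for every $\tau>0$ and $g\in C(\mathbb T^d)$
\begin{equation}\label{limitv}
\tr gQ^{(\tau)}(\tilde H)\longrightarrow\cM(v_\tau^4\otimes g)\quad\text{in law and with all moments.}
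\end{equation}
By \eqref{coef} and \eqref{moments}, $\E\tr V_{\tau'}^4\le C\tau'^{-3}$ uniformly in $2/T\le\tau'\le1$. So for $y\ge1$ the expected number of eigenvalues with $|\lambda|\ge2-yT^{-2}$ is at most $Cy^{3/2}$. On $(-2,2)$ we have $V_\tau^4\le C_\tau(T^2(2-|\lambda|))^{-2}$. Hence the eigenvalues with $|\lambda|<2-yT^{-2}$ contribute $O(y^{-1/2})$ in $L^1$. Those near $-2$ are suppressed by the factor $2+\lambda$. As all moments are bounded, \eqref{limitv} follows.

Now $NQ_0^{(\tau)}\to\tau^{-3}/2$, and for $\tau\le1$ the rest of $\tr Q^{(\tau)}(\tilde H)$ is $O(\tau^{-2})$ in $L^2$. Thus $\sum_iv_\tau(\xi_i)^4\to\infty$ in probability as $\tau\to0$. This excludes finite configurations.
\end{proof}

\section{Proof of Theorem \ref{main}: unimodular entries}\label{s3}

Here $\beta=2$, $p(0)=0$ and $p_*:=\max p=o(1/T)$. We compare with the Gaussian matrix of the same profile, using Lemma \ref{bound} with exponent $\nu$.

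A \emph{configuration} consists of $r$ closed paths in $\Lambda$, of lengths between $1$ and $\tau T$, and a pairing of their steps. Paired steps must be reverses of each other, and must not be consecutive steps of one path. Its weight is $T^{-2r}\prod_{\rm pairs}P(x,y)$. Configurations are the fully labelled terms of Lemma \ref{expansion}, so their total weight is $O(1)$. A bond $\{x,y\}$ is \emph{repeated} if it carries at least two pairs.

\begin{lemma}\label{repeat}
The sum over all configurations of the weight times the number of repeated bonds tends to zero.
\end{lemma}

\begin{proof}
Subdivide each edge of the diagram into unit edges, one for each pair. Unit edges lying on edges of length at most two contribute $O(T^{\nu/2-1})$, by the last assertion of Lemma \ref{bound}.

Fix two other unit edges, and let $\cC$ be as in \eqref{half}. From each edge of $\cC$ delete a longest run of unit edges that avoids the chosen two. This run is the whole edge, except in at most two cases where it is at least a ninth of it. Bound its kernel by the maximum. What remains is a forest. So we obtain a constant times \eqref{forest}, multiplied by the probability that the stationary chain indexed by this forest puts the same bond on both chosen unit edges.

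This probability is at most $p_*$ if they share a vertex, and at most $2p_*^2$ otherwise. Summing over the two unit edges gives a factor $C(T+E^2)p_*+CT^2p_*^2$. The lemma follows from \eqref{moments}.
\end{proof}

For a path $\fp$ let $H_\fp$ be the product of the entries along it. A path is non-backtracking if no step reverses the previous one.

\begin{lemma}\label{nb}
Let $H$ be unimodular, and let $Q$ be $V_\tau^4$ or one of the polynomials \eqref{testpoly}. Then $Q(2H/\fe)_{xy}=\sum_\fp c_\fp H_\fp$, where the sum is over non-backtracking paths from $x$ to $y$ of length $|\fp|\le\deg Q$. The $c_\fp$ are deterministic. They equal $Q_{|\fp|}+o(T^{-2})$ uniformly, and $Q_0+o(T^{-3})$ if $|\fp|=0$.
\end{lemma}

\begin{proof}
We use the weighted Ihara--Bass identity (cf.\ \cite{WF}). Let $\kappa(y)=2/(1+\sqrt{1+4y})$, so that $\kappa=1-y\kappa^2$. For small $u$, give the step $(x,y)$ the weight $z_{xy}=uH_{xy}\kappa(u^2P(x,y))$. Let $G_x$ be the total weight of the non-backtracking paths from $x$, as a function of the endpoint. Let $G_{x\to y}$ be the part with first step $(x,y)$. Then
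\[
G_x=\delta_x+\sum_yG_{x\to y},\qquad G_{x\to y}=z_{xy}(G_y-G_{y\to x}).
\]
Solve for $G_{x\to y}$, using $|H_{xy}|^2=P(x,y)$. This gives $uG=(z(u)-H)^{-1}$, where
\[
z(u)=u^{-1}+u\sum_xp(x)\kappa(u^2p(x)).
\]
Cauchy's formula now yields the expansion, with
\[
c_\fp=-\frac1{2\pi i}\oint Q\big(2z(u)/\fe\big)\,z'(u)\,u^{|\fp|+1}\prod_{(x,y)\in\fp}\kappa(u^2P(x,y))\,du .
\]
This vanishes if $|\fp|>\deg Q$. With $z=u+u^{-1}$, $\fe=2$ and $\kappa=1$, the same integral equals $Q_{|\fp|}$.

Move the contour to $u=e^{i\phi}$ and put $\varrho=|\sin\phi|+1/T$. The product is $1+o(1)$, and $z'(u)=1-u^{-2}+o(\varrho)$. By the choice of $\fe$,
\[
2z(u)/\fe-2\cos\phi=(\cos\phi-e^{3i\phi})\sum_xp(x)^2+O(p_*^2)=o(\varrho/T).
\]
On the disc of radius $\varrho/T$ about $2\cos\phi$ we have $|V_\tau|\le C/(T\varrho)$. By Cauchy's estimate,
\[
Q(2z/\fe)=Q(2\cos\phi)+o\big((T\varrho)^{-4}\big).
\]
Hence $c_\fp-Q_{|\fp|}=o(1)\int(T\varrho)^{-4}\varrho\,d\phi=o(T^{-2})$.

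If $|\fp|=0$, we may replace the factor $u$ by $u-z/\fe=i\sin\phi+o(\varrho)$, because $zQ(2z/\fe)\,dz$ is exact. This gains another factor $\varrho$ and gives $o(T^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for unimodular entries]
Consider hybrid matrices in which each entry is either Gaussian or unimodular. The expectation of any monomial lies between zero and its Gaussian value. For a product of closed non-backtracking paths, the Gaussian value is a sum over configurations. So Lemma \ref{nb} shows that $\tr gQ(2H/\fe)-Q_0\sum_xg(x)$ equals, up to $o(1)$ in $L^2$, a fixed multiple of
\[
X^{\rm nb}=T^{-2}\sum_\fp\chi_{|\fp|}\,g(\fp_0)H_\fp .
\]
Here $\fp$ runs over closed non-backtracking paths of positive length, $\fp_0$ is the starting point, and $\chi_n$ is proportional to $T^2Q_n$. In particular $\E\tr V_\tau^4(2H/\fe)=O(1)$. Let $X$ be the Gaussian observable with the same $\chi$ and $g$. By the approximation in Section \ref{finish}, it suffices to show that finitely many $X^{\rm nb}$ and the corresponding $X$ give the same value of $\E F$ up to $o(1)$.

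Call a non-backtracking path \emph{plain} if it makes no directed step twice. Define $X^0$ by keeping only the plain paths in $X^{\rm nb}$ and replacing each factor $H_{xy}H_{yx}$ by $P(x,y)$. Then $X^0$ is real, and affine in each pair $(H_{xy},H_{yx})$.

For unimodular entries, $X^{\rm nb}-X^0$ is the sum over the paths that are not plain. Every configuration containing such a path has a repeated bond. So $X^{\rm nb}-X^0\to0$ in $L^2$, by Lemma \ref{repeat}.

For Gaussian entries, each of $\E X^2$, $\E XX^0$ and $\E(X^0)^2$ is the sum of the same terms over some set of configurations. For $\E XX^0$ this is seen by applying the involution of Lemma \ref{expansion} to the first word only. A configuration without repeated bonds consists of plain paths and belongs to all three sets. So $X-X^0\to0$ in $L^2$.

It remains to compare the laws of $X^0$ in the two ensembles. We replace the entries one at a time, as in the invariance principle of \cite{MOO}. The first three moments of the entries agree. So the error at the bond $\{x,y\}$ is bounded by a constant times hybrid fourth moments of the parts of the $X^0$ that are linear in $(H_{xy},H_{yx})$. Each of these is at most the weight of the four-path configurations in which $\{x,y\}$ is repeated. By Lemma \ref{repeat}, the sum over all bonds tends to zero.
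\end{proof}

\section{Proofs of Proposition \ref{examples} and Theorem \ref{prop}}\label{s4}

\subsection{Proof of Proposition \ref{examples}}

\begin{proof}
We have $W\to\infty$, and Riemann sums give $\Omega_W\sim W^d$. Hence $\max p\le CW^{-d}\le CT^\nu/N$.

As in \cite[Lemma 2.1]{GL}, we use that $f$ is bounded below on some cube. So $p$ dominates a constant multiple of the uniform law on a lattice cube of side $\asymp W$. The Fourier transform of that law is a product of Dirichlet kernels, and therefore
\[
|\hat p(k)|\le1-c\big((W|k|/L)^2\wedge1\big).
\]
The laws of $x/W$ under $p$ are tight, so $\hat p(k)\ge0$ when $W|k|/L$ is small. Thus $\hat p\ge-1+c$. This proves \eqref{adm} in case (I).

In case (II) let $W|k|/L$ be small. Restrict the sum $1-\hat p(k)=\sum_xp(x)(1-\cos(2\pi k\cdot x/L))$ to the points with $|x|\le L/(2|k|)$ and $k\cdot x\ge L/4$. This gives $1-\hat p(k)\ge c(W|k|/L)^\alpha$, and \eqref{adm} follows.

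For fixed $k$, the limit of $(L/W)^\alpha(1-\hat p(k))$ is given by a Riemann sum. In case (I) the sum is in the variable $x/W$. In case (II) it is in the variable $x/L$, and the points with $|x|=O(W)$ contribute only $O((W/L)^{2-\alpha})$.
\end{proof}

\subsection{Proof of Theorem \ref{prop}}

We work with Gaussian matrices, for which \eqref{hyp} holds with exponent $\nu$. Put $\rho=(3-\nu)/(2-\nu)$.

\begin{proof}[Proof of (I)]
For $\tau\ge1$, \eqref{limitv} and \eqref{moments} give
\[
ce^{\tau\sqrt x}\,\mathbb P(\xi_1\ge x)\le\E\sum_iv_\tau(\xi_i)^4\le e^{C\tau^\rho}.
\]
Taking $\tau$ to be a small multiple of $x^{(2-\nu)/2}$ proves the upper bound.

Now let $\beta=2$, let $\tau$ be large, and put $Z=\tr(V_1^4V_\tau^2)(H)\ge0$. All Chebyshev coefficients of $V_1^4V_\tau^2$, and all diagram values, are nonnegative. Let $n=\deg V_\tau$, so that $U_n^2=\sum_{i=0}^nU_{2i}$. For even $j$ with $2l\le j\le2n-2l$, the coefficient of $U_j$ in $U_{2l}U_n^2$ is $2l+1=U_{2l}(1)$. Hence for even $j\in[\tau T/2,\tau T]$, the coefficient of $U_j$ in $V_1^4V_\tau^2$ is $V_1(2)^4(n+1)^{-2}=(n+1)^{-2}$.

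By \cite{WL}, the number of rooted orientable trivalent one-face maps of genus $g$ is
\[
\frac{2(6g-3)!}{12^g\,g!\,(3g-2)!}\ge(ch)^h,\qquad h=2g .
\]
Attaching a root edge to the root side gives distinct diagrams with $2h$ vertices and $3h-1$ edges. Put $t=\tau/(6h-2)$ and suppose that $t\le1$. Keep only the lengths in $[tT/2,tT]$, so that the perimeter lies in $[\tau T/2,\tau T]$.

Since $\psi\asymp|k|^\alpha$, the sum in \eqref{llt} is at least $ct^{-\nu}$ at the origin and has Lipschitz constant at most $Ct^{-\nu-1/\alpha}$. So for large $L$ each kernel is at least $ct^{-\nu}/N$, provided all vertices lie within $ct^{1/\alpha}L$ of the root. Thus $\Val\ge c^hN^{1-h}t^{-\nu h}$. Summing over lengths and diagrams, we obtain
\[
\E Z\ge c\tau^{-2}\big(c\tau^{3-\nu}h^{\nu-2}\big)^h .
\]
Take for $h$ an even integer close to a small multiple of $\tau^\rho$. Then $t\le1$ and $\E Z\ge e^{c\tau^\rho}$, while $\E Z^2\le e^{C\tau^\rho}$ by \eqref{moments}.

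On the event $\|H\|\le2+xT^{-2}$ we have $Z\le e^{2\tau\sqrt x}\tr V_1^4$. If $\tau$ is a large multiple of $x^{(2-\nu)/2}$, this event contributes at most half of $\E Z$. By the Cauchy--Schwarz inequality its complement has probability at least $ce^{-C\tau^\rho}$. Since $-H$ has the same law as $H$, the lower bound follows as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of (II)]
By \eqref{limitv}, the variance is the limit of a sum over connected diagrams with two faces. These have $h\ge1$. The polynomial $Q^{(\tau)}$ has degree at most $5\tau T$, and \eqref{coef} gives, uniformly in $n$,
\[
T^2Q_n^{(\tau)}=\chi(t_n)+o(1),\qquad\chi(t)=-2\tau^{-2}\Psi'(t/\tau).
\]
Apply \eqref{dbound} with $\mu=(h+1)/(10\tau)$. For small $\tau$, the diagrams with $(h,J)\ne(1,0)$ contribute $O(\tau^{1-\nu})$ in total.

For $(h,J)=(1,0)$, only $2/\beta$ diagrams survive as $L\to\infty$. Each is a cycle of two edges with one root edge on either side, and contributes
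\[
\int_{\mathbb R_+^4}\chi(l+2y_1)\chi(l+2y_2)\,e^{-(y_1+y_2)\psi(k)}\sum_{k'}e^{-l_1\psi(k')-l_2\psi(k'+k)}\,dl_1\,dl_2\,dy_1\,dy_2,
\]
where $l=l_1+l_2$. All variables are $O(\tau)$. The function $\sqrt{1-\hat p}$ is subadditive, hence so is $\sqrt\psi$. Therefore $\psi(k'+k)/\psi(k')\to1$ as $k'\to\infty$. Since $\psi\asymp|k|^\alpha$, the sum over $k'$ is $(1+o(1))\Theta(l)\asymp l^{-\nu}$. The formula now follows from $\int_0^\infty\chi(l+2y)\,dy=\tau^{-1}\Psi(l/\tau)$.

For the uniform profile, \eqref{hyp} holds with exponent zero. The same estimate then shows that the variance for the Airy$_\beta$ process stays bounded as $\tau\to0$. So the two processes differ.
\end{proof}

\begin{proof}[Proof of (III)]
If all the densities were almost surely constant, then $\cM(v_\tau^4\otimes e_k)$ would vanish for $k\ne0$, contrary to (II). It remains to prove that the densities exist and are square integrable.

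Fix $\tau$, and let $X_k$ be $\tr e_kQ^{(\tau)}(\tilde H)$ without its term $n=0$. The expansion of $\sum_{k\in\Lambda}\hat p(k)^2\,\E|X_k|^2$ is that of Lemma \ref{expansion}, with the root weights $g_1(x)g_2(y)$ replaced by $NP^2(x,y)$. Lengthen the first root edge by two, identify the two roots, and attach a new leaf to the common vertex. If a root edge ends at a tip, first insert an edge of length zero at the root, and erase the resulting vertex of degree two after the identification.

The new graph has no loop at a vertex of degree three. Each of its components has a leaf, and its edges of length zero contain no cycle. These are the only properties used for \eqref{forest} and \eqref{half}. The quantity $\omega-h$ has decreased by one, which absorbs the factor $N$. The cycle rank has increased by at most one. So \eqref{dbound} holds with an extra factor $C\mu^\nu$, and
\[
\sum_{k\in\Lambda}\hat p(k)^2\,\E|X_k|^2\le C_\tau .
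\]
For fixed $k$ we have $\hat p(k)\to1$. By \eqref{limitv} and Fatou's lemma, $\sum_k\E|\cM(v_\tau^4\otimes e_k)|^2<\infty$. So the measure $\cM(v_\tau^4\otimes\cdot)$ almost surely has a square integrable density. It dominates $v_\tau(\xi_i)^4\cM(\{\xi_i\}\times\cdot)$, and for each $i$ there is a rational $\tau$ with $v_\tau(\xi_i)\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cha} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009), 1--40.

\bibitem{FYY} J. Fan, F. Yang and J. Yin, A block reduction method for random band matrices with general variance profiles, arXiv:2507.11945.

\bibitem{FS} O. N. Feldheim and S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, \emph{Geom. Funct. Anal.} 20 (2010), 88--123.

\bibitem{GL} Y. Gu and D.-Z. Liu, Local limit theorems for random walks on a large discrete torus, arXiv preprint, November 2024.

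\bibitem{LZ24} D.-Z. Liu and G. Zou, Edge statistics for random band matrices, arXiv:2401.00492.

\bibitem{LZ25} D.-Z. Liu and G. Zou, Edge universality for inhomogeneous random matrices, arXiv:2508.17838.

\bibitem{LZ26} D.-Z. Liu and G. Zou, Edge universality for inhomogeneous random matrices II: Markov chain comparison and critical statistics, arXiv:2604.20215.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010), 295--341.

\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, \emph{Amer. J. Math.} 80 (1958), 931--954.

\bibitem{NW} C. St. J. A. Nash-Williams, Decomposition of finite graphs into forests, \emph{J. London Math. Soc.} 39 (1964), 12.

\bibitem{Pea} C. Pearcy, An elementary proof of the power inequality for the numerical radius, \emph{Michigan Math. J.} 13 (1966), 289--291.

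\bibitem{Sod} S. Sodin, The spectral edge of some random band matrices, \emph{Ann. of Math.} 172 (2010), 2223--2251.

\bibitem{Sos} A. Soshnikov, Universality at the edge of the spectrum in Wigner random matrices, \emph{Comm. Math. Phys.} 207 (1999), 697--733.

\bibitem{WL} T. R. S. Walsh and A. B. Lehman, Counting rooted maps by genus I, \emph{J. Combin. Theory Ser. B} 13 (1972), 192--218.

\bibitem{WF} Y. Watanabe and K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, \emph{Adv. Neural Inf. Process. Syst.} 22 (2009).

\bibitem{YY} F. Yang and J. Yin, Delocalization of random band matrices at the edge, arXiv:2505.11993.

\end{thebibliography}

\end{document}
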